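\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newcommand{\tee}{\bar{t}}

\title{Ads at Constant Fatigue: A Short Proof of Near-Optimal Ad Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An ad leaves behind some fatigue, which fades with time. Darmasubramanian, Pareek, Khan, and Agarwal (ICLR 2026) studied how to place $n+1$ ads in an interval $[0,T]$ when this fading is exponential. Their main theorem gives a quasi-linear time algorithm that finds every time in the unique optimal schedule to within $1/2^n$.

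We give a short, self-contained proof of this theorem for all values of the parameters. Consider the rule that shows the next ad as soon as the fatigue is at most a threshold $c$, and shows any leftover ads at time $T$. For a suitable $c$ this schedule is symmetric about $T/2$, and the inequality $e^x\ge 1+x$ then shows that it is the unique optimum. The schedule is an arithmetic progression clipped to $[0,T]$, so one binary search for its step computes it, in $O(n+\log(1+T))$ operations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Ads shown in quick succession tire the user, so an advertiser with a fixed amount of time has to decide how to spread them out. Darmasubramanian, Pareek, Khan, and Agarwal \cite{DPKA} proposed a behavioral model for this decision. Once the number of ads is fixed, their model asks for times $0\le t_0\le\dots\le t_n\le T$ that minimize $\sum_{j<i}\delta^{t_i-t_j}$, where $\delta\in(0,1)$ measures how slowly an ad is forgotten.

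They showed that the optimal schedule $\tee^*$ is unique. It has some number $a$ of ads at each end of the interval, and its other ads are equally spaced. Their main theorem states that a schedule $\tee$ with $|t_i-t_i^*|\le 1/2^n$ for all $i$ can be computed in quasi-linear time.

Their proof starts from an unknown minimizer and works out what it must be. After establishing uniqueness, it turns the stationarity equations into a quadratic recurrence, solves the recurrence by induction, and tracks the growth of errors through the solution. When ads collect at the endpoints, it must also identify the face of the feasible region that contains the minimizer and solve the recurrence again on that face. This suggests the following question.

\begin{question}\label{que:1}
Is there a single schedule, valid for all $n$, $T$, and $\delta$, whose optimality can be checked directly?
\end{question}

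We answer Question~\ref{que:1} by looking at the \emph{fatigue} that each ad inherits from the ads before it. The proof has three steps: (1) a symmetric schedule that follows a fatigue threshold is the unique optimum; (2) a clipped arithmetic progression centered at $T/2$ follows a threshold when its step solves one scalar equation; and (3) this equation has a solution by the intermediate value theorem, and binary search approximates it.

We never solve the stationarity equations or search over faces, and the cases $a=1$ and $a\ne1$ are handled together. The error analysis reduces to the fact that changing the step by $\eta$ moves each ad by at most $n\eta/2$. The theorem and the shape of the optimum are due to \cite{DPKA}. Our contribution is the proof and the one-parameter form of the algorithm.

\subsection{Related Work}\label{sec:relatedwork}

\noindent
\textbf{Ad scheduling.}
The closest work is \cite{DPKA}, and we know of no other proof of its main theorem. We refer throughout to the arXiv version, where the theorem is announced in the introduction and proved at the end of Section~5. Convexity and time reversal both appear there. The constancy of fatigue is also implicit there, since the formulas in Section~4.2 multiply to give $T_iH_{i-1}=T_1$ in that paper's notation. We make this constancy the starting point. Summarizing past ads by an exponentially decaying stock goes back to Nerlove and Arrow \cite{NA}.

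\smallskip\noindent
\textbf{Optimal execution.}
Obizhaeva and Wang \cite{OW} and Alfonsi, Fruth, and Schied \cite{AFS} studied trading under exponentially decaying price impact. Their optimal strategies make a block trade at each end and keep the impact at a constant level in between. Our threshold rule follows the same idea. Their results do not apply directly, because they optimize the sizes of divisible trades, whereas we optimize the times of indivisible ads.

\smallskip\noindent
\textbf{Energy minimization.}
Emmerich \cite{Emm} studied point configurations in $[0,1]$ for the kernels $e^{-|x-y|^q}$. The case $q=1$ is our problem with $T=1$ and $\delta=1/e$. He recorded its symmetry and its Karush--Kuhn--Tucker conditions, and observed numerically how many points lie at each endpoint. Corollary~\ref{cor:third} confirms that count. The tangent-line argument in Lemma~\ref{lem:certificate} is the standard proof that first-order conditions suffice in a convex problem \cite[Section~4.2.3]{BV}. None of our proofs relies on a cited result.

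\subsection{Organization}

Section~\ref{sec:problem} sets up the notation and Section~\ref{sec:algo} states the algorithm. The whole proof of the main theorem is in Section~\ref{sec:analysis}. Section~\ref{sec:implication} recovers the formulas and the algorithm of \cite{DPKA} in their original form, and Section~\ref{sec:conclusion} concludes.

\section{Problem Description}\label{sec:problem}

Fix an integer $n\ge1$, a horizon $T>0$, and $\delta\in(0,1)$, and write $\lambda=\ln(1/\delta)$.\footnote{The values $\delta=0$ and $\delta=1$ are degenerate, and uniform spacing is optimal for both.} A \emph{schedule} is a vector $\tee=(t_0,\dots,t_n)$ with $0\le t_0\le\dots\le t_n\le T$. The \emph{fatigue} at ad $i$ and the \emph{loss} are
\[
F_i(\tee)=\sum_{j<i}\delta^{t_i-t_j},\qquad L(\tee)=\sum_{i=0}^nF_i(\tee).
\]
In \cite{DPKA} the reward is $R(\tee)=\sum_{i=0}^n B(i)-\gamma L(\tee)$, where $\gamma>0$ and the gains $B(i)$ do not depend on the times. For fixed $n$, the task is therefore to minimize $L$.

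The definition of $F_i$ makes sense for any nondecreasing sequence of times, and it gives
\begin{equation}\label{eq:rec}
F_0=0,\qquad F_{i+1}=(F_i+1)\,\delta^{t_{i+1}-t_i}.
\end{equation}
We call a schedule \emph{symmetric} if $t_{n-i}=T-t_i$ for all $i$. We say that it \emph{has threshold} $c>0$ if, for all $i$,
\begin{equation}\label{eq:threshold}
t_i<T\ \Longrightarrow\ F_i(\tee)\le c,
\qquad\qquad
t_i>0\ \Longrightarrow\ F_i(\tee)\ge c.
\end{equation}
Running times count operations on real numbers: arithmetic, comparison, $\exp$, $\ln$, and floor.

\section{Near-Optimal Algorithm for Ad Scheduling}\label{sec:algo}

The algorithm only considers arithmetic progressions that are centered at $T/2$ and clipped to $[0,T]$. For a step $d>0$, define the symmetric schedule $\tee(d)$ by
\begin{equation}\label{eq:schedule}
t_i(d)=\min\Big\{T,\ \max\Big\{0,\ \frac T2+\Big(i-\frac n2\Big)d\Big\}\Big\},\qquad i=0,\dots,n.
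\end{equation}
To select the step, we associate with $d$ the quantities
\begin{equation}\label{eq:params}
c=\frac{\delta^d}{1-\delta^d},\qquad a=\lfloor c\rfloor+1,\qquad u=\log_\delta\frac ca,\qquad G(d)=2u+(n-2a)d.
\end{equation}
They satisfy
\begin{equation}\label{eq:facts}
a\,\delta^u=c,\qquad (c+1)\,\delta^d=c,\qquad 0<u\le d,
\end{equation}
where the inequalities hold because $c<a\le c+1$.

In words, after $a$ ads at time $0$ it takes time $u$ for the fatigue to fall to $c$. After each further ad, it takes time $d$ to return to $c$. A schedule with $a$ ads at each end, two outer gaps $u$, and $n-2a$ inner gaps $d$ has length $G(d)$. Algorithm~\ref{alg:main} therefore looks for a step with $G(d)=T$.

\begin{algorithm}[H]
\caption{Binary search for the step}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$, $\delta$, $T$, and an accuracy $\epsilon>0$.
\STATE If $G(T)\le T$, return $\tee(T)$.
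\STATE $\ell\gets T/n$, \ $r\gets T$
\WHILE{$r-\ell>2\epsilon/n$}
\STATE $m\gets(\ell+r)/2$
\STATE If $G(m)\le T$, set $\ell\gets m$. Otherwise set $r\gets m$.
\ENDWHILE
\RETURN $\tee(\ell)$
\end{algorithmic}
\end{algorithm}

For example, take $n=9$, $T=1$, and $\delta=1/e$. Then $G(d)=1$ at $d\approx0.3003$, where $c\approx2.855$, $a=3$, and $u\approx0.0495$. The schedule is approximately $(0,0,0,0.05,0.35,0.65,0.95,1,1,1)$, in agreement with the numerical minimizer in \cite{Emm}.

\section{Analysis of the Algorithm}\label{sec:analysis}

The three subsections below carry out the three steps listed in the introduction.

\subsection{Symmetric Threshold Schedules are Optimal}

\begin{lemma}\label{lem:certificate}
If a symmetric schedule $\tee$ has threshold $c>0$, then it is the unique minimizer of $L$.
\end{lemma}
\begin{proof}
Let $\bar s$ be any schedule, and write $\Delta_i=s_i-t_i$ and $F_i=F_i(\tee)$. By symmetry, $\sum_{j>i}\delta^{t_j-t_i}=F_{n-i}$. Since $\delta^x-1\ge-\lambda x$, with equality only at $x=0$,
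\begin{align*}
L(\bar s)-L(\tee)
&=\sum_{j<i}\delta^{t_i-t_j}\big(\delta^{\Delta_i-\Delta_j}-1\big)\\
&\ge\lambda\sum_{j<i}\delta^{t_i-t_j}(\Delta_j-\Delta_i)
=\lambda\sum_{i=0}^n\Delta_i\,(F_{n-i}-F_i).
\end{align*}
If $\Delta_i>0$, then $t_i<T$ and $t_{n-i}>0$, so \eqref{eq:threshold} gives $F_i\le c\le F_{n-i}$. If $\Delta_i<0$, then $t_i>0$ and $t_{n-i}<T$, so $F_i\ge c\ge F_{n-i}$. Every term of the last sum is thus nonnegative, and $L(\bar s)\ge L(\tee)$.

Equality forces all the $\Delta_i$ to be equal. As $F_0=0<c$, we have $t_0=0$ by \eqref{eq:threshold}, and $t_n=T$ by symmetry. Hence $\Delta_0\ge0\ge\Delta_n$, so the common value is $0$ and $\bar s=\tee$.
\end{proof}

\subsection{The Clipped Progression has a Threshold}

\begin{lemma}\label{lem:threshold}
If $G(d)=T$, then $\tee(d)$ has threshold $c$, with $c$ as in \eqref{eq:params}.
\end{lemma}
\begin{proof}
The equation $G(d)=T$ says that $T/2+(i-n/2)d=u+(i-a)d$. So $\tee=\tee(d)$ is given by
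\begin{equation}\label{eq:tau}
t_i=\min\{T,\tau_i\},\qquad\text{where }\tau_i=\max\{0,\ u+(i-a)d\}.
\end{equation}
We first compute the fatigue of $\bar\tau$ from \eqref{eq:rec} and \eqref{eq:facts}. For $i<a$ we have $\tau_i=0$, because $u\le d$, and hence $F_i(\bar\tau)=i\le c$. For $i\ge a$ we have $F_i(\bar\tau)=c$, because ad $a$ has fatigue $a\delta^u=c$ and each later ad has fatigue $(c+1)\delta^d=c$.

If $t_i<T$, then $\tee$ and $\bar\tau$ agree up to index $i$, so $F_i(\tee)=F_i(\bar\tau)\le c$. If $t_i>0$, then $i\ge a$. Truncating at $T$ does not increase any distance between ads, so $F_i(\tee)\ge F_i(\bar\tau)=c$.
\end{proof}

\subsection{Approximating the Step}

\begin{lemma}\label{lem:root}
The function $G$ is continuous on $(0,\infty)$, satisfies $G(T/n)\le T$, and tends to infinity as $d\to\infty$. In particular, $G(d)=T$ has a solution.
\end{lemma}
\begin{proof}
The number $c$ is continuous and strictly decreasing in $d$. So $G$ could only jump at a point where $c$ equals an integer $k\ge1$. At that point $(a,u)=(k+1,d)$, and the one-sided limits of $(a,u)$ are $(k+1,d)$ and $(k,0)$. Both pairs give $G=(n-2k)d$, so there is no jump.

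Since $u\le d$ and $a\ge1$, we have $G(d)\le nd$, and hence $G(T/n)\le T$. For large $d$ we have $a=1$ and $u=d-\log_\delta(1-\delta^d)=d-o(1)$, so $G(d)=nd-o(1)$.
\end{proof}

The three lemmas give the main theorem.

\begin{theorem}\label{thm:main}
For all $n\ge1$, $T>0$, and $\delta\in(0,1)$, the loss $L$ has a unique minimizer $\tee^*$, and $\tee^*=\tee(d)$ for every solution $d$ of $G(d)=T$. Algorithm~\ref{alg:main} uses $O(n+\log(1+T/\epsilon))$ operations and returns a schedule $\tee$ with
\[
|t_i-t_i^*|\le\epsilon\quad\text{for all }i,
\qquad\qquad
L(\tee)-L(\tee^*)\le\lambda n(n+1)\epsilon.
\]
In particular, with $\epsilon=1/2^n$ it finds every $t_i^*$ to within $1/2^n$ in $O(n+\log(1+T))$ operations.
\end{theorem}
\begin{proof}
The first sentence follows from Lemmas~\ref{lem:certificate}, \ref{lem:threshold}, and \ref{lem:root}.

Suppose that $G(T)\le T$. By Lemma~\ref{lem:root} there is a solution $d\ge T$. For every step that is at least $T$, formula \eqref{eq:schedule} puts ad $i$ at $0$, $T/2$, or $T$ according as $i<n/2$, $i=n/2$, or $i>n/2$. So the output $\tee(T)$ equals $\tee^*$.

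Otherwise, the loop maintains $G(\ell)\le T<G(r)$, so $[\ell,r]$ always contains a solution $d$. Clipping does not increase distances, so at termination
\[
|t_i(\ell)-t_i^*|=|t_i(\ell)-t_i(d)|\le\frac n2\,(r-\ell)\le\epsilon.
\]
There are at most $\lceil\log_2(1+nT/\epsilon)\rceil$ rounds of $O(1)$ operations each, and writing the output takes $O(n)$ operations.\footnote{A unit-cost floor is not needed for a quasi-linear bound. If $c\ge n$, then $G(d)\le(n+2-2a)d<0$, which settles the comparison with $T$. Otherwise $\lfloor c\rfloor$ can be found with $O(\log(n+1))$ comparisons.} Finally, $L$ has $n(n+1)/2$ terms, each exponent changes by at most $2\epsilon$, and $x\mapsto\delta^x$ is $\lambda$-Lipschitz on $[0,\infty)$. This gives the bound on the loss.
\end{proof}

\section{Implications}\label{sec:implication}

The proof of the main theorem is now complete. We next show that it also yields the explicit description of the optimum in \cite{DPKA}, and with it the guarantee for the algorithm given there.

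\subsection{Recovering $a$ and $T_a$}

\begin{corollary}\label{cor:original}
Let $a$ be the least positive integer such that $\big(\frac a{a+1}\big)^{n-2a}>\delta^T$. Then $a\le\lceil n/2\rceil$, and $\tee^*$ has exactly $a$ ads at time $0$ and exactly $a$ ads at time $T$. If $a>n/2$, there are no other ads. If $a\le n/2$, the other ads are equally spaced from $t_a^*$ to $t_{n-a}^*=T-t_a^*$, and $T_a=\delta^{t_a^*}$ is the unique positive solution of $h(x)=\delta^T$, where
\[
h(x)=\frac1{a^2}\cdot\frac{(ax)^{n-2a+2}}{(1+ax)^{n-2a}}=x^2\Big(\frac{ax}{1+ax}\Big)^{n-2a}.
\]
\end{corollary}
\begin{proof}
The integer $\lceil n/2\rceil$ satisfies the inequality, so $a\le\lceil n/2\rceil$. By the choice of $a$ we have $h(1)>\delta^T$. If $a>1$, minimality gives $h(1-\frac1a)=\big(\frac{a-1}a\big)^{n-2(a-1)}\le\delta^T$. If $a=1$, then $h(x)\to0$ as $x\to0$. In both cases $h(x)=\delta^T$ for some $x>0$ with $a-1\le ax<a$.

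Take $d=\log_\delta\frac{ax}{1+ax}$. Then \eqref{eq:params} produces $c=ax$, the same integer $a$, and $u=\log_\delta x$. Therefore $\delta^{G(d)}=h(x)=\delta^T$, and $\tee^*=\tee(d)$. By \eqref{eq:tau}, $t_i^*=0$ exactly when $i<a$. By symmetry, $t_i^*=T$ exactly when $i>n-a$. The remaining times are $u+(i-a)d$. When $a\le n/2$, the function $h$ is strictly increasing, so $x$ is unique.
\end{proof}

The algorithm of \cite{DPKA} finds this $a$ by linear search, locates $T_a$ by binary search in $[\delta^T,1]$, and fills in the schedule described by the corollary. For $a\le n/2$, its additional test $h(\delta^T)<\delta^T$ always passes, because $h(x)\le x^2$.

Its accuracy follows at once. On $[\delta^T,1]$ the function $\log_\delta$ is $1/(\lambda\delta^T)$-Lipschitz, so $k$ rounds determine $t_a^*$ to within $2^{-k}/(\lambda\delta^T)$. Using the upper end of the search interval keeps $t_a\le T/2$. Each interior time is a fixed convex combination of $t_a$ and $T-t_a$, so its error is no larger. Accuracy $1/2^n$ is thus reached once
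\[
k\ \ge\ n+T\log_2(1/\delta)+\log_2(1/\lambda).
\]
The $3n+T\log_2(1/\delta)$ rounds used in \cite{DPKA} meet this bound whenever $\lambda\ge4^{-n}$. For smaller $\lambda$, one should use the displayed number of rounds.

\subsection{Dependence on $\delta$}

The qualitative behavior found in \cite[Section~6]{DPKA} can be read off without differentiation.

\begin{corollary}\label{cor:behavior}
Fix $n$ and $T$. The number $a$ of ads at each endpoint is nondecreasing in $\delta$. As $\delta\to0$, we have $t_i^*\to iT/n$. On any range of $\delta$ where $a$ is constant and less than $n/2$, the time $t_a^*$ is strictly decreasing in $\delta$.
\end{corollary}
\begin{proof}
Raising $\delta$ makes the inequality in Corollary~\ref{cor:original} harder to satisfy, which proves the first claim. For small $\delta$ we have $a=1$, so $c<1$ and $0\le d-u=\ln(1+c)/\lambda\le(\ln2)/\lambda\to0$. Since $T=nd-2(d-u)$, we get $d\to T/n$, which proves the second claim.

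For the third, \eqref{eq:facts} gives $\delta^d+\delta^{d-u}/a=1$. Suppose that $\delta$ increases and $u=t_a^*$ does not decrease. Then neither $d=(T-2u)/(n-2a)>0$ nor $d-u\ge0$ increases. The left side of the identity would then strictly increase, which is impossible.
\end{proof}

The rule for $a$ also settles the count that Emmerich \cite[Section~4]{Emm} observed for up to $20$ points.

\begin{corollary}\label{cor:third}
For $N\ge2$ points in $[0,1]$, the minimizer of $\sum_{j<i}e^{-|x_i-x_j|}$ has exactly $\lfloor(N+1)/3\rfloor$ points at each endpoint.
\end{corollary}
\begin{proof}
With $n=N-1$, $T=1$, and $\delta=1/e$, the inequality in Corollary~\ref{cor:original} reads $(n-2a)\ln(1+1/a)<1$. As $\frac1{a+1}<\ln(1+\frac1a)<\frac1a$, it holds exactly when the integer $n-2a$ is at most $a$. The least such $a$ is $\lceil n/3\rceil=\lfloor(N+1)/3\rfloor$.
\end{proof}

\subsection{Optimizing the Number of Ads}

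If up to $\tilde n$ ads are allowed, one can try every number of ads, as in \cite{DPKA}. For each $n$, run Algorithm~\ref{alg:main} with a common accuracy $\epsilon$, and evaluate the loss in $O(n)$ operations using \eqref{eq:rec}. A single ad has loss $0$. By Theorem~\ref{thm:main}, the best schedule found has reward within $\gamma\lambda\tilde n^2\epsilon$ of the overall optimum.

\section{Conclusion}\label{sec:conclusion}

In the model of \cite{DPKA}, the optimal schedule shows ads at a constant level of fatigue, as far as the two ends of the interval permit. By symmetry, each interior ad then passes on exactly as much fatigue as it inherits, and no ad at an endpoint gains by moving inward. This accounts for the endpoint clusters and the equal spacing, and it reduces the algorithm to one binary search.

\subsection{Limitations/Extensions}

\noindent
\textbf{Other forgetting curves.}
The recurrence \eqref{eq:rec} relies on exponential decay. The tangent-line argument extends to other convex decay functions, but equal gaps no longer keep the fatigue constant, so Lemma~\ref{lem:threshold} does not carry over.

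\smallskip\noindent
\textbf{Finite precision.}
Like \cite{DPKA}, we count operations on real numbers. We have not analyzed bit complexity.

\end{document}
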